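# Linear Readouts of ReLU Derivatives Capture Succinct Oblique Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally constant network predicts from the derivatives of $M$ ReLU neurons. Its known equivalence with oblique decision trees lets a nonlinear head memorize up to $2^M$ derivative patterns, whereas the head used for classification is linear. We determine what is lost by using a linear head. For explicitly given trees nothing is lost: one neuron per split suffices. Our main result concerns succinct trees, whose exponentially many splits and leaves are generated by a small Boolean circuit. Up to polynomial changes in bit size, these are exactly the functions computed by a linear head on the gradients and local biases of the neurons. In particular, a deep head can always be removed at polynomial cost without changing the output at any input. The local biases are essential: without them, exact representation takes exponentially many bits in every dimension. Gradients alone still achieve uniform error $\varepsilon$ on a cube, at cost polynomial in $\log(1/\varepsilon)$, in every dimension $D\ge2$. This fails for $D=1$ unless $\#\mathrm P\subseteq\mathrm{FP/poly}$.

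## 1 Introduction

A ReLU network is continuous, so it cannot equal a nonconstant decision tree. Its derivatives, however, are piecewise constant. Lee & Jaakkola (2020) use this fact to define *locally constant networks* (LCNs), which feed the input gradients of all neurons to a second network, the *head*. They prove that LCNs and oblique decision trees define the same class of functions. The attraction of the model is its compactness, since $M$ neurons can describe a tree with $2^M$ leaves.

The equivalence and the compactness rest on different heads. The equivalence (their Theorem 8) uses a head that interpolates up to $2^M$ values. Their complexity analysis and their classification experiments use a linear head. A linear head appears much weaker, as it cannot even form the conjunction of two of its features. This raises a question: can the work of a nonlinear head be moved inside the network that is being differentiated?

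There is reason for doubt. A linear head on gradients computes the divergence of a continuous vector field. Representing a tree therefore means integrating it, and integrating a function with exponentially many pieces is a counting problem.

In this work, we show that the answer is nevertheless yes. We first represent any tree with $N$ splits by $N$ neurons and a linear head. We then prove that polynomial-size LCNs with linear heads compute exactly the trees of polynomial depth generated by polynomial-size circuits. Such trees include all polynomial-size LCNs with deep heads. The construction solves a divergence equation separately inside each leaf, and it combines several solutions through a Bézout identity to avoid leaf-dependent denominators.

This construction reads the *local bias* of each neuron as well as its gradient. Lee and Jaakkola mention in a footnote that their implementation includes these biases. We show that they change the cost of exact representation from exponential to polynomial. Finally, we show that on a cube of dimension at least two, gradients alone are efficient up to an exponentially small error. There the mass of each piece leaves the cube through its own thin channel, so no total is ever computed.

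## 2 Related Work

Trees have been encoded as networks with threshold units (Sethi, 1990; Biau et al., 2019) or with a final $\arg\max$ (Panda et al., 2024). These encodings spend at least one unit per node. So does Theorem 2 of Lee & Jaakkola (2020), which also needs a lookup table. Our Theorem 3 removes the table at no cost. Theorem 7 replaces the number of nodes by a polynomial in the size of a circuit that generates them.

Hertrich & Loho (2024) discuss whether efficiently computable *continuous* piecewise linear functions have small ReLU networks. A recent preprint (arXiv:2612.21167) derives such networks from efficient optimization algorithms, for support functions of polytopes including the matching polytope. The part of our Proposition 5 that concerns values is a statement of the same kind, and we regard it as a tool. We prove it in full because we must also control derivatives. The proof uses:

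- the decomposition of Frank & Tardos (1987);
- bit extraction (Bartlett et al., 1998);
- medians over shifted grids (Lu et al., 2021);
- derandomization in the style of Adleman (1978) and Cucker et al. (1995);
- the fact that automatic differentiation can assign a nonzero derivative to the zero function (Kakade & Lee, 2018; Bolte & Pauwels, 2020).

Simulation results of this kind need an efficiently computable continuous target. Our main task is to find one with a prescribed discontinuous divergence.

Solving $\operatorname{div}F=f$ by continuous piecewise polynomial fields is a classical problem in finite elements (Scott & Vogelius, 1985). Hat functions on split simplices are a standard device there (Guzmán & Neilan, 2018). That literature works with an explicit mesh, while ours is exponentially large. The link between one-dimensional integration and $\#\mathrm P$ is due to Friedman (1984), and Theorem 11 adapts it.

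## 3 Methodology

We fix notation in §3.1, identify linear heads with divergences in §3.2, and treat explicit trees in §3.3. We introduce succinct trees in §3.4 and prove the main equivalence in §3.5. Heads without biases are analyzed in §3.6–3.7. Outputs are scalar; vector outputs are handled coordinatewise.

### 3.1 Notation and basics

For $x\in\mathbb R^D$, put $n=D+1$ and $\hat x=(x,1)\in\mathbb R^n$. Let $\sigma(t)=\max(0,t)$. We use densely connected networks with one neuron per layer. For $i=1,\dots,M$, the pre-activation $z_i$ is a linear combination of the coordinates of $\hat x$ and of $a_1,\dots,a_{i-1}$, and
$$a_i=\sigma(z_i),\qquad o_i=\mathbb I[z_i\ge0].$$

A *signal* is a linear combination $u$ of the coordinates of $\hat x$ and the $a_i$. Its *local form* $\partial u(x)\in\mathbb R^n$ is defined by linearity from
$$\partial\hat x_k=e_k,\qquad \partial a_i=o_i\,\partial z_i .$$
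This is the convention of Lee and Jaakkola, including $\sigma'(0)=1$. By induction,
$$u(x)=\langle\partial u(x),\hat x\rangle\quad\text{for every }x. \tag{1}$$
The first $D$ coordinates of $\partial u$ form the gradient $\nabla u$. The last is the local bias $u-\langle\nabla u,x\rangle$.

The forms $\partial z_i$ take finitely many values, and the nonzero ones vanish on finitely many *exceptional hyperplanes*. Off these hyperplanes the pattern $(o_i)$ is locally constant, and $\nabla u$ is the ordinary gradient.

**Definition 1.** An LCN is a network together with one of the following heads.

1. A *network head* applies a ReLU network to $(\nabla a_i)_{i\le M}$, possibly together with the local biases.
2. A *linear head* outputs $c_0+\sum_i\langle c_i,\partial a_i\rangle$, where $c_0\in\mathbb R$ and $c_i\in\mathbb R^n$.
3. A *gradient head* is a linear head that ignores the biases. It outputs $c_0+\sum_i\langle c_i,\nabla a_i\rangle$, where $c_i\in\mathbb R^D$.

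If all parameters are rational, the *size* of the LCN is their total bit length.

An integer vector is *primitive* if its entries have gcd $1$. We use the standard polynomial-time algorithms for linear programming, for finding a relative interior point of a rational polyhedron, and for describing all integer solutions of a linear system (Schrijver, 1986).

### 3.2 Linear heads are divergences

For a vector $F$ of signals, let $\partial F$ be the matrix with rows $\partial F_k$, and let $\operatorname{tr}\partial F=\sum_k(\partial F_k)_k$.

**Lemma 2.** If $F$ has $n$ components, then $\operatorname{tr}\partial F$ is the output of a linear head. If $F$ has $D$ components, it is the output of a gradient head. Conversely, every gradient head equals $\operatorname{div}F$ off the exceptional hyperplanes, where
$$F=c_0x_1e_1+\sum_i a_ic_i:\ \mathbb R^D\to\mathbb R^D .$$

*Proof.* The map $u\mapsto\partial u$ is linear, and $\operatorname{div}(a_ic_i)=\langle c_i,\nabla a_i\rangle$. ∎

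**A toy example.** Let $D=1$ and $a=\sigma(\min(x,1-x))$. The local form of $a$ is $(1,0)$ on $(0,\frac12)$, is $(-1,1)$ on $(\frac12,1)$, and is zero outside $[0,1]$. Hence $\langle(1,2),\partial a\rangle$ is the indicator of $(0,1)$ almost everywhere, although $a$ vanishes outside that interval. A gradient head cannot do this, because an antiderivative of the indicator must keep the accumulated mass. This locality is what the biases provide.

### 3.3 Explicit trees

**Theorem 3.** Every oblique decision tree with $N$ splits and real parameters is computed, at every input, by an LCN with at most $N$ neurons and a gradient head. The head reads derivatives in a single direction.

*Proof.* Let node $v$ send $x$ to its child $v1$ if $\ell_v(x)\ge0$, and to $v0$ otherwise. Remove the splits with constant $\ell_v$. Choose a direction $d$ with $\alpha_v=\langle\nabla\ell_v,d\rangle\ne0$ for all $v$, and a linear function $t$ with $t(d)=1$. Write $u'=\langle\nabla u,d\rangle$. Starting from $\tau_{\rm root}=t$, define
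$$z_v=\ell_v+\alpha_v(\tau_v-t),\qquad \tau_{v0}=\tau_v-\frac{a_v}{\alpha_v},\qquad \tau_{v1}=\tau_v-\frac{z_v-a_v}{\alpha_v}.$$
Then $z_v'=\alpha_v\tau_v'$, so $\tau_{v0}'=(1-o_v)\tau_v'$ and $\tau_{v1}'=o_v\tau_v'$.

Suppose $x$ reaches $v$ and $\tau_v(x)=t(x)$. Then $z_v(x)=\ell_v(x)$, so $o_v$ is the decision of the tree. The chosen child again satisfies $\tau(x)=t(x)$. By induction, $\tau_v'(x)=\mathbb I[x\text{ reaches }v]$ for every node $v$. If leaf $v$ has value $y_v$, the tree therefore equals $\sum_{\text{leaves}}y_v\tau_v'$, which is a gradient head. ∎

The count $N$ is optimal for any head when the $N$ normals are linearly independent and the tree jumps across an open piece of each split. Indeed, each such normal is parallel to a value of some $\nabla z_i$, and all these values lie in the span of the $M$ input weight vectors.

### 3.4 Succinct trees

Theorem 3 does not preserve compactness: applied to the tree of an LCN with $M$ neurons, it may use $2^M-1$ neurons. We therefore measure a tree by the length of its description.

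**Definition 4.** A *succinct tree of size $s$* has dimension and depth at most $s$. It is specified by a positive integer $Q\le2^s$ and a Boolean circuit with at most $s$ gates, inputs and outputs, as follows.

1. From the decisions made so far, the circuit computes a *test* $\omega\in\mathbb Z^n$. The next decision is $\mathbb I[\langle\omega,\hat x\rangle\ge0]$.
2. From a complete path, it computes an integer label. The output is the label divided by $Q$.

We also allow vector and matrix labels. The tree is *integral* if $Q=1$.

Consider a polynomial-time algorithm with polynomial advice and integer output that accesses $x$ only through signs of rational linear forms in $\hat x$. It defines an integral succinct tree of polynomial size, and we describe our trees in this way.

A rational LCN with any of the three heads is a succinct tree of polynomial size. The form $\partial z_i$ is computable from $o_1,\dots,o_{i-1}$. A polynomially bounded power of the product of all parameter denominators serves as $Q$.

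The local form of a signal with integer weights is thus an integral succinct tree, and by (1) its pairing with $\hat x$ is continuous. Our tool is the converse.

**Proposition 5.** Let $A:\mathbb R^D\to\mathbb Z^n$ be an integral succinct tree of size $s$ such that $x\mapsto\langle A(x),\hat x\rangle$ is continuous. Then some network with integer weights and size $\operatorname{poly}(s)$ has a signal $u$ with $\partial u(x)=A(x)$ for every $x$.

The proof is in Appendix A.

### 3.5 Representational equivalence

To represent a tree $f$, we now need a succinct matrix $A(x)$ with $A(x)\hat x$ continuous and $\operatorname{tr}A$ a fixed multiple of $f$.

The toy example suggests a solution. For a point $w$ in an open cone $\{y:\langle\ell_i,y\rangle>0\ \forall i\}$, consider the field
$$y\mapsto w\,\sigma\Big(\min_i\frac{\langle\ell_i,y\rangle}{\langle\ell_i,w\rangle}\Big).$$
It vanishes outside the cone, and each of its linear pieces inside has trace $1$. However, its denominators vary over exponentially many leaves, while the local forms of a small network have a short common denominator. We resolve this by using several points $w$.

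**Lemma 6.** Let $\ell_1,\dots,\ell_m\in\mathbb Z^n$ be primitive, and suppose the cone $C=\{y:\langle\ell_i,y\rangle>0\ \forall i\}$ is nonempty. In polynomial time one can find $w_0,\dots,w_{mn}\in C\cap\mathbb Z^n$ such that no prime larger than $mn$ divides all the numbers
$$N_j=\prod_{i=1}^m\langle\ell_i,w_j\rangle .$$

*Proof.* By linear programming and scaling, find $w\in\mathbb Z^n$ with $\langle\ell_i,w\rangle>\|\ell_i\|_1(mn)^n$ for all $i$. Put $w_j=w+(j,j^2,\dots,j^n)$, which lies in $C$.

Let $p>mn$ be prime. Since $\ell_i$ is primitive, $\langle\ell_i,w_j\rangle$ is a nonzero polynomial in $j$ over $\mathbb F_p$, of degree at most $n$. The product over $i$ is therefore nonzero and has degree at most $mn$. It cannot vanish at all of the $mn+1$ distinct residues $0,\dots,mn$. ∎

**Theorem 7.** Every succinct tree $f$ of size $s$ is computed, at every point of $\mathbb R^D$, by an LCN of size $\operatorname{poly}(s)$ with a linear head.

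*Proof.* The head can absorb the factor $1/Q$, so assume $f$ is integral.

*The cone of a leaf.* Consider a leaf $r$ that is reached by some input, and let $f_r$ be its value. Take the nonzero tests on its path, orient them to be nonnegative on the leaf, and divide each by the gcd of its entries. Adjoin $e_n$. This gives primitive vectors $\ell_1,\dots,\ell_m$ with $m\le s+1$. Let $C_r$ be their open cone. Every $x$ with $\hat x\in C_r$ reaches $r$.

*A common trace.* If $C_r\neq\emptyset$, apply Lemma 6. There is a bound $B=\operatorname{poly}(s)$, independent of $r$, with all $N_j\le2^B$. Hence $\gcd_jN_j$ divides
$$\Delta=\big(((s+1)n)!\big)^B .$$
This number has polynomially many bits and does not depend on $r$. The extended Euclidean algorithm gives integers $\mu_j$ with $\sum_j\mu_jN_j=\Delta$. Define
$$\Phi_r(y)=\sum_{j=0}^{mn}\mu_jw_j\;\sigma\Big(\min_i\frac{N_j}{\langle\ell_i,w_j\rangle}\langle\ell_i,y\rangle\Big).$$
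This field is continuous and vanishes outside $C_r$. For $y\in C_r$, choose any minimizing index $i(j)$ in each term. Then $\Phi_r(y)$ is the product of the integer matrix
$$\sum_j\mu_j\frac{N_j}{\langle\ell_{i(j)},w_j\rangle}\,w_j\ell_{i(j)}^\top \tag{2}$$
with $y$. The trace of (2) is $\sum_j\mu_jN_j=\Delta$. If $C_r=\emptyset$, set $\Phi_r=0$.

*The matrix tree.* Given $x$, find its leaf $r$ and test whether $\hat x\in C_r$.

- If it is, find the indices $i(j)$ by sign tests. Let $A(x)$ be $f_r$ times (2).
- Otherwise $\langle\ell_i,\hat x\rangle=0$ for some $i$. Since $\ell_i$ is primitive, we can find $w\in\mathbb Z^n$ with $\langle\ell_i,w\rangle=1$. Let $A(x)=\Delta f_r\,w\ell_i^\top$, so that $A(x)\hat x=0$.

This defines an integral succinct tree of polynomial size. In both cases,
$$\operatorname{tr}A(x)=\Delta f(x),\qquad A(x)\hat x=\sum_r f_r\Phi_r(\hat x),$$
where the sum runs over reachable leaves. The sum is continuous. Applying Proposition 5 to each row gives signals $F$ with $\partial F=A$ everywhere. Thus $f=\operatorname{tr}\partial F/\Delta$, which is a linear head by Lemma 2. ∎

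**Corollary 8.** The following three models simulate one another exactly, with polynomial overhead in size:

1. succinct trees;
2. LCNs with a linear head;
3. LCNs with a network head, with or without access to the biases.

*Proof.* By §3.4 and Theorem 7, it remains to convert the LCN of Theorem 7 into one with a network head that sees only gradients. Its neurons have integer weights, so the head can compute the bits $\mathbb I[\nabla a_i\ne0]=\min(1,\|\nabla a_i\|_1)$.

We recover the pattern by the induction in Theorem 8 of Lee & Jaakkola (2020). Compute $\partial z_i$ from $o_1,\dots,o_{i-1}$. If $\nabla z_i\neq0$, then $o_i=\mathbb I[\nabla a_i\ne0]$. Otherwise the sign of the bias of $z_i$ determines $o_i$. The pattern then determines the output. This computation is a Boolean circuit of polynomial size, which a ReLU head can simulate. ∎

**Remark 9.** Polynomial-size LCNs with linear heads are therefore closed under products, and under applying any polynomial-size circuit to their signs. They also compute the discrete output of every algorithm that makes polynomially many additions, subtractions and comparisons of its real inputs.

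### 3.6 Two obstructions for gradient heads

Without biases, a linear head meets an arithmetic obstruction and a computational one. Write $X_R=[-R,R]^D$.

**Theorem 10.** Let $D\ge1$ and $m\ge 2$. Let $f(x)=1$ if $x_1\in[k,k+1/k)$ for some integer $2\le k\le2^m$, and $f(x)=0$ otherwise. Then $f$ is a succinct tree of size $\operatorname{poly}(m,D)$. Every rational LCN with a gradient head that equals $f$ almost everywhere on $X_{2^{m+1}}$ has size $\Omega(2^m)$.

*Proof.* After a range check, the tree finds $k=\lfloor x_1\rfloor$ by binary search and tests $kx_1-k^2-1\ge0$.

For the lower bound, let $q$ be the product of the denominators of all parameters. Every affine piece of the field $F$ in Lemma 2 has coefficients in $\mathbb Z[1/q]$.

Let $p\le2^m$ be prime. Choose an interior point of the cube on the hyperplane $x_1=p+1/p$ that lies on no other exceptional hyperplane. Near this point, $F$ has one affine piece on each side. By continuity, the right piece minus the left piece equals $(x_1-p-1/p)\,v$ for some vector $v$. The divergence jumps by $v_1$, so $v_1=-1$. The constant term of the first component of the difference is then $p+1/p$. It lies in $\mathbb Z[1/q]$, so $p$ divides $q$.

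By Chebyshev's estimate, $\log q\ge\sum_{p\le2^m}\log p=\Omega(2^m)$. ∎

By Corollary 8, this function has polynomial size once the head is nonlinear or sees the biases. The argument uses the exact value of the jump, so we next allow a small uniform error.

**Theorem 11.** Each of the following statements implies $\#\mathrm P\subseteq\mathrm{FP/poly}$.

(a) For $D=1$, every succinct tree of size $s$ is within $\varepsilon$, almost everywhere on $X_R$, of an LCN with a gradient head and size $\operatorname{poly}(s,\log R,\log(1/\varepsilon))$.

(b) For some $D\ge1$, the same holds on all of $\mathbb R^D$, with size $\operatorname{poly}(s,\log(1/\varepsilon))$.

*Proof.* For $m$-bit integers $\varphi$ and $y$, let $V(\varphi,y)=1$ if $y$ satisfies the formula encoded by $\varphi$, and $0$ otherwise. Define $f(x)=V(\varphi,y)$ when $\lfloor x_1\rfloor=2^m\varphi+y$, and $f(x)=0$ when $x_1\notin[0,4^m)$.

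Take $R=4^m$ and $\varepsilon=2^{-m-2}$. Let $h=\operatorname{div}F$ be the assumed approximation; its network is the advice for length $m$. It suffices to integrate $h$ in $x_1$ from $a=2^m\varphi$ to $b=a+2^m$, because this gives $\sum_yV(\varphi,y)$ within $1/4$. For $D=1$ the integral is $F(b)-F(a)$, which is computable in polynomial time.

Now consider (b) with $D\ge2$. The exceptional hyperplanes have integer equations with coefficients bounded by some $K=2^{\operatorname{poly}(m)}$. Put
$$L=K(4^m+2D+2),\qquad x'=(L,L^2,\dots,L^{D-1}),\qquad Z=[0,4^m]\times\big(x'+[0,1]^{D-1}\big).$$
If an equation involves one of $x_2,\dots,x_D$, then on $Z$ the term of highest index exceeds all other terms together in absolute value. So the only exceptional hyperplanes that meet $Z$ have the form $x_1=\text{const}$.

On $Z$, therefore, $h$ depends only on $x_1$ almost everywhere. By continuity, the derivatives of $F$ in $x_2,\dots,x_D$ are constant on $Z$. We can compute $c=\sum_{k\ge2}\partial F_k/\partial x_k$ by finite differences. The integral is $F_1(b,x')-F_1(a,x')+c(b-a)$. ∎

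### 3.7 Gradient heads on a cube

Theorem 11 leaves one case open: a bounded domain in dimension at least two. Here the counting obstruction disappears.

**Theorem 12.** Let $D\ge2$, let $f$ be a succinct tree of size $s$, let $R\ge1$ be an integer, and let $0<\varepsilon<1$. There is an LCN $h$ with a gradient head and size $\operatorname{poly}(s,\log R,\log(1/\varepsilon))$ such that $|h(x)-f(x)|\le\varepsilon$ for every $x\in X_R$.

The idea is to cut the leaves into simplices and concentrate the mass of each simplex near one point. The low-order bits of that point's first coordinate spell out the name of the simplex. The mass then exits along the second coordinate, so any point on its route can read off which simplex it serves.

*Proof.* Throughout, "polynomial" refers to $s$, $\log R$ and $\log(1/\varepsilon)$. We write $|S|$ for volume. Identities between divergences hold almost everywhere.

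**Step 1: simplices.** For each leaf that meets $X_R$ in a set with nonempty interior, let $P$ be the closure of that set. For each nonempty face $\Gamma$ of $P$, compute a relative interior point $b(\Gamma)$ by a fixed polynomial-time algorithm. Its input is the leaf and the set of inequalities tight on $\Gamma$.

Each complete chain of faces $\Gamma_0\subset\dots\subset\Gamma_D=P$ gives a simplex with vertices $b(\Gamma_0),\dots,b(\Gamma_D)$. These simplices form a barycentric subdivision of $P$. Let $\mathcal S$ be the family of all of them, over all leaves. They have disjoint interiors and cover $X_R$ up to a null set. On the interior of $S\in\mathcal S$, the tree has a constant value $f_S$.

A succinct tree can find the simplex whose interior contains $x$, or report that there is none. It finds $P$, checks that $x\in\operatorname{int}P$, and starts with $y=\hat x$ and $\Gamma=P$. It subtracts from $y$ the largest multiple of $(b(\Gamma),1)$ that keeps $y$ in the cone over $\Gamma\times\{1\}$. That multiple is a minimum of linear forms in $y$. Sign tests then identify the smallest face whose cone contains the new $y$, and the step is repeated until a vertex is reached.

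The point $x$ is interior to a simplex exactly when each of $D$ such steps lowers the dimension by one. The faces found then form its chain. At all times, $y$ is obtained from $\hat x$ by a product of at most $D$ rational matrices of polynomial size, so the tests have polynomial size. Membership in $\mathcal S$ can also be decided efficiently, by running this procedure on the centroid of a candidate simplex.

**Step 2: addresses.** Choose a polynomial bound $B$ with two properties. First, the ordered vertex list of each $S\in\mathcal S$ has a binary code $c(S)\in\{0,\dots,2^B-1\}$. Second, each $S$ contains the ball of radius $2^{-B}$ around its centroid $\bar v$. Obtain $w\in\operatorname{int}S$ from $\bar v$ by replacing its first coordinate with
$$w_1=2^{-B}\lfloor2^B\bar v_1\rfloor+4^{-B}\big(c(S)+\tfrac12\big).$$
Then
$$|x_1-w_1|<\tfrac12 4^{-B}\quad\Longrightarrow\quad\lfloor4^Bx_1\rfloor\equiv c(S)\pmod{2^B}. \tag{3}$$

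**Step 3: concentrating the mass.** Put $\eta=4^{-B}/(8R)$. Let $S_0=S$ have vertices $v_0,\dots,v_D$. For $k=0,\dots,D$, obtain $S_{k+1}$ from $S_k$ by replacing $v_k$ with $v_k'$, where
$$v_0'=w,\qquad v_k'=(1-\eta)w+\eta\operatorname{centroid}(S_k)\quad(k\ge1).$$
Each $v_k'$ is interior to $S_k$. The final simplex $S^*=S_{D+1}$ lies within sup-distance $2R\eta$ of $w$. Each step with $k\geq1$ multiplies a common denominator of the vertices by $(D+1)/\eta$, so all bit lengths remain polynomial.

Let $\lambda_0,\dots,\lambda_D$ be the barycentric coordinates of $S_k$, and define the tent function
$$\beta_k(x)=\sigma\big(\min_i\lambda_i(x)/\lambda_i(v_k')\big).$$
On the pyramid with apex $v_k'$ over facet $i$, its derivative along $v_k'-v_k$ is $1-\lambda_i(v_k)/\lambda_i(v_k')$. This equals $1$ for the facets containing $v_k$. The remaining pyramid is $S_{k+1}$, and there it equals $1-|S_k|/|S_{k+1}|$. Telescoping gives
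$$\Phi_S:=\sum_{k=0}^D\frac{|S|}{|S_k|}(v_k'-v_k)\beta_k,\qquad \operatorname{div}\Phi_S=\mathbb I_S-\frac{|S|}{|S^*|}\mathbb I_{S^*}.$$
The field $\Phi_S$ is continuous and vanishes outside $\operatorname{int}S$.

**Step 4: draining the mass.** Choose a vector
$$d=3Re_2+\eta(t,t^2,\dots,t^D)$$
that is parallel to no facet of $S^*$. Each facet excludes at most $D$ values of $t$, so some $t=1/j$ with $1\le j\le D(D+1)+1$ works. Define
$$\Psi_S(x)=\frac{|S|}{|S^*|}\,d\int_0^1\mathbb I_{S^*}(x-\tau d)\,\mathrm d\tau .$$
Each facet gives an upper or a lower bound on $\tau$ that is affine in $x$. The integral is thus the positive part of a minimum of affine functions minus a maximum of affine functions. So $\Psi_S$ is continuous and piecewise affine, and
$$\operatorname{div}\Psi_S=\frac{|S|}{|S^*|}\big(\mathbb I_{S^*}-\mathbb I_{S^*+d}\big).$$
The simplex $S^*+d$ misses $X_R$. Hence $\operatorname{div}(\Phi_S+\Psi_S)=\mathbb I_S$ on $X_R$.

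On the support of $\Psi_S$ we have $|x_1-w_1|\le(2R+1)\eta<\frac12 4^{-B}$. By (3), at most one $\Psi_S$ is nonzero at any point. Its code can be found by binary search for $x_1$ in $[-R-1,R+1]$.

**Step 5: assembling the network.** For each $S$ we can compute a positive integer $N_S$, of polynomial length, that clears the denominators of all pieces of $\Phi_S$ and $\Psi_S$. For an integer $q\ge\max_SN_S/\varepsilon$, put
$$F=\sum_{S\in\mathcal S}\Big\lfloor\frac{qf_S}{N_S}\Big\rfloor N_S\,(\Phi_S+\Psi_S).$$
This field is continuous on $\mathbb R^D$ and has integer coefficients. It satisfies $|\operatorname{div}F/q-f|\le\varepsilon$ almost everywhere on $X_R$.

At any $x$, at most one $\Phi_S$ and one $\Psi_S$ are nonzero, and Steps 1 and 4 identify them. So a succinct tree computes $f(x)$ and an integer $D\times n$ matrix $A(x)$ with $A(x)\hat x=F(x)$. We include the facets of $X_R$ among its tests. The tests do not depend on $q$, so we may also require $q\ge\|\omega\|_\infty/\varepsilon$ for every test $\omega$. Some $q$ of polynomial length meets both requirements.

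Suppose $x\in X_R$ and no nonzero test on its path vanishes at $\hat x$. Then $x$ is interior to $X_R$, and $A$ and $f$ are constant near $x$. Therefore
$$|\operatorname{tr}A(x)-qf(x)|\le\varepsilon q. \tag{4}$$
Otherwise some nonzero test $\omega$ on the path has $\langle\omega,\hat x\rangle=0$, which forces $\omega_k\ne0$ for some $k\le D$. Adding an integer multiple of $\omega$ to row $k$ preserves $A(x)\hat x$ and shifts the trace by that multiple of $\omega_k$. We choose the multiple so that (4) holds here too.

Proposition 5 now gives $D$ signals whose local forms are the rows of $A$. By Lemma 2, $h=\operatorname{tr}A/q$ is a gradient head. ∎

**Discussion.** Take leaf values $\pm1$ and $\varepsilon=1/2$. Then every succinct tree classifier in dimension $D\ge2$ agrees, at every point of the cube, with the sign of a polynomial-size LCN with a gradient head.

## 4 Discussion and conclusion

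The table summarizes the worst-case size needed to represent a succinct tree. In the last column, "polynomial" includes polynomial dependence on $\log R$ and $\log(1/\varepsilon)$.

| Head | Exactly | Within $\varepsilon$ on a cube |
|---|---|---|
| Network head | polynomial | polynomial |
| Linear head with biases | polynomial | polynomial |
| Gradient head, $D\ge2$ | exponential | polynomial |
| Gradient head, $D=1$ | exponential | superpolynomial unless $\#\mathrm P\subseteq\mathrm{FP/poly}$ |

A linear head on gradients and biases is thus as expressive, up to a polynomial, as any efficiently computable head whose values have a short common denominator.

These results concern representation only. The polynomials are large, and we make no claim that gradient descent finds the networks. Apart from Theorem 3, sizes are measured in bits. We leave open whether Theorems 7 and 10 have analogues that count only neurons and allow arbitrary real weights.

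## A Proof of Proposition 5

### A.1 Three gadgets

All weights in this appendix are integers. A minimum or maximum of two signals costs one neuron. Norms $\|\cdot\|_\infty$ and medians therefore cost polynomially many.

**(G1) Boolean computation.** Let $\theta$ be a signal with $\theta(x)>0$. A signal $u$ *stores the bit $b$ at scale $\theta$* if $u(x)=b\,\theta(x)$. This condition concerns values only. Negation is $\theta-u$ and conjunction is $\min$, so circuits can be evaluated on stored bits. The signal $\min(u,\theta')$ moves a bit to a scale $\theta'\le\theta$.

**(G2) Multiplication.** Suppose $u$ stores $b$ at scale $\theta$, and $|v(x)|<K\theta(x)$ for a fixed integer $K$. Consider
$$\sigma\big(v+K(2u-\theta)\big)-\sigma\big(K(2u-\theta)\big).$$
Both neurons are active if $b=1$, and both are inactive if $b=0$. So the local form at $x$ is $b\,\partial v$, whatever $\partial u$ and $\partial\theta$ are.

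Now suppose the positive and negative parts of an integer matrix $U$ are stored in binary, and $\|y(x)\|_\infty<K\theta(x)$. Summing such terms gives a vector signal with local form $U\,\partial y$. We denote it by $Uy$.

**(G3) Null signals.** Call a signal *null* if its value is identically zero. For any signal $v$, the signal
$$\sigma(v)-\sigma(-v)-v$$
is null and has local form $\mathbb I[v=0]\,\partial v$.

If $v$ is null and $z$ is any signal, then $\sigma(z+v)-\sigma(z)$ is null and has local form $\mathbb I[z\ge0]\,\partial v$. Subtracting it from $v$ gives the local form $\mathbb I[z<0]\,\partial v$. By iterating, we can multiply the local form of a null signal by the indicator of any conjunction of strict and weak inequalities between signals.

### A.2 Expanding the input

We use Proposition 1.39 of Lenstra et al. (1982). Given $\alpha\in\mathbb Q^n$ and a rational $0<\delta<1$, one can find in polynomial time $p\in\mathbb Z^n$ and an integer $q$ with
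$$1\le q\le2^{n(n+1)/4}\delta^{-n},\qquad\|q\alpha-p\|_\infty\le\delta .$$

Fix an integer $H\ge2$ and put $q_{\max}=2^{n^2}(2H)^n$. An *$H$-expansion* of $x$ is a list $p_1,\dots,p_\kappa\in\mathbb Z^n$, with $1\le\kappa\le n$ and $\|p_k\|_\infty\le q_{\max}$, that has the following property:

> For every $\omega\in\mathbb Z^n$ with $\|\omega\|_1\le H$, the sign of $\langle\omega,\hat x\rangle$ is the sign of the first nonzero $\langle\omega,p_k\rangle$, and is zero if there is none.

Write $\Lambda_k=\{\omega\in\mathbb Z^n:\langle\omega,p_j\rangle=0\text{ for all }j\le k\}$, so that $\Lambda_0=\mathbb Z^n$.

**Lemma 13.** Let $\mathcal C$ be a Boolean circuit with $\mathcal C(p_1,\dots,p_k)\in\Lambda_{k-1}$ for every nonempty prefix of every $H$-expansion. There is an odd number of networks, called *runs*, of total size $\operatorname{poly}(n,\log H,|\mathcal C|)$. Each run has signals $\gamma\ge0$, $\theta_0,\dots,\theta_n$ and $v_1,\dots,v_n$, and the following hold at every $x$.

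1. More than half of the runs are *good*, meaning that $\gamma(x)=0$.
2. Each good run determines an $H$-expansion $p_1,\dots,p_\kappa$ of $x$. It satisfies $\theta_k(x)>0$ for $k<\kappa$ and $\theta_k(x)=0$ for $k\ge\kappa$.
3. In a good run, $\partial v_k(x)=\mathcal C(p_1,\dots,p_k)$ for $k\le\kappa$, and $v_k(x)=0$ for $k>\kappa$.

*Proof.* Put $G=4n^2$, and let $B$ be the least integer with $2^B>2Hq_{\max}$. A run is indexed by shifts $\xi_1,\dots,\xi_n\in\{0,\dots,G-1\}$. It maintains vector signals $r_k$ and $y_k$, starting from $r_0=y_0=\hat x$, and it sets $\theta_k=\|r_k\|_\infty$.

Stage $k$ works at scale $\theta=\theta_{k-1}$. It begins by moving the bits of $p_1,\dots,p_{k-1}$ to that scale. We first analyze the stage when $\theta(x)>0$.

*Rounding.* For each coordinate $\rho$ of $r_{k-1}$, start with $\zeta=G2^B(\rho+\theta)+\xi_k\theta$. For $j=B+1,\dots,0$, put
$$u_j=\min\big(\theta,\ \sigma(\zeta-G2^j\theta+\theta)\big),\qquad \zeta\leftarrow \zeta-G2^ju_j .$$
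We always have $0\le u_j\le\theta$. Say that a *failure* occurs if $0<u_j<\theta$. Let $\gamma$ be the sum of $\min(u_j,\theta-u_j)$ over all digits, coordinates and stages. Then $\gamma\ge0$, with equality exactly when no failure occurs.

We have $u_j=\theta$ exactly when $\zeta\ge G2^j\theta$. In the absence of failures, the $u_j$ therefore store the binary digits of $\lfloor2^B(\rho/\theta+1)+\xi_k/G\rfloor$. These digits encode a rational vector $\alpha$ with $\|\alpha-r_{k-1}/\theta\|_\infty<2^{-B}$.

A first failure in a coordinate forces the initial value of $\zeta/\theta$ into $(-1,0)+G\mathbb Z$. This happens for at most one value of $\xi_k$. Since $r_{k-1}$ depends only on the earlier shifts, independent uniform shifts cause a failure at a fixed $x$ with probability at most $n^2/G=1/4$. From now on, consider a good run.

*The Frank–Tardos step.* Use (G1) to run the approximation algorithm on $\alpha$ with $\delta=1/(2H)$. It returns $1\le q_k\le q_{\max}$ and $p_k$ with
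$$\|q_kr_{k-1}/\theta_{k-1}-p_k\|_\infty<1/H .$$
In particular, $\|p_k\|_\infty\le q_{\max}$. Use (G2) to form
$$r_k=q_kr_{k-1}-\theta_{k-1}p_k .$$
Then $\theta_k<\theta_{k-1}/H$. Every coordinate of $r_{k-1}$ equal to $0$ or $\pm\theta_{k-1}$ becomes zero in $r_k$. So there is a first index $\kappa\le n$ with $r_\kappa=0$.

For every $\omega\in\Lambda_k$ we have $\langle\omega,r_k\rangle=q_1\cdots q_k\langle\omega,\hat x\rangle$, and hence
$$|\langle\omega,\hat x\rangle|\le\|\omega\|_1\theta_k . \tag{5}$$
In particular, $\langle\omega,\hat x\rangle=0$ on $\Lambda_\kappa$. If $\omega\in\Lambda_{k-1}\setminus\Lambda_k$ and $\|\omega\|_1\le H$, then
$$q_1\cdots q_k\langle\omega,\hat x\rangle=\theta_{k-1}\langle\omega,p_k\rangle+\langle\omega,r_k\rangle,\qquad|\langle\omega,r_k\rangle|<\theta_{k-1}.$$
So the nonzero integer $\langle\omega,p_k\rangle$ determines the sign. Thus $p_1,\dots,p_\kappa$ is an $H$-expansion.

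*Local forms.* Let $L_0=I$. For $k\ge1$, let $L_k$ be an $n\times n$ integer matrix whose rows generate $\Lambda_k$. We compute it directly from $p_1,\dots,p_k$ by a fixed polynomial-time algorithm, so bit lengths do not compound across stages.

At stage $k$, a circuit finds an integer matrix $U$ and an integer row vector $c$ with
$$L_k=UL_{k-1},\qquad \mathcal C(p_1,\dots,p_k)=cL_{k-1}.$$
Use (G2) to form $y_k=Uy_{k-1}$ and $v_k=cy_{k-1}$.

Assume inductively that $\partial y_{k-1}=L_{k-1}$. By (1) and (5), $\|y_{k-1}(x)\|_\infty<K\theta_{k-1}(x)$ for a fixed $K$ of polynomial length. So (G2) applies, and it gives $\partial y_k=L_k$ and $\partial v_k=\mathcal C(p_1,\dots,p_k)$.

After stage $\kappa$, the signals $r_\kappa$, $y_\kappa$, $\theta_\kappa$ and the moved bits all have value zero. Later stages use no other inputs and no constant terms, so all their signals have value zero. This proves items 2 and 3.

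*Choosing the runs.* Let $M$ bound the number of neurons in a run. Over all $G^n$ choices of shifts, the pre-activations and $\gamma$ have at most $W=G^n(M+1)2^M$ local forms. The signs of these forms at $\hat x$ determine which runs are good. At most $(2W+1)^n$ such sign vectors occur.

Choose $J$ runs independently. By Hoeffding's inequality, at a fixed $x$ at least half of them fail with probability at most $e^{-J/8}$. For an odd $J>8n\ln(2W+1)$, a union bound over the sign vectors gives a choice that satisfies item 1 at every $x$. ∎

### A.3 Completing the proof

We first reproduce the values $\langle A(x),\hat x\rangle$ and then correct the local forms.

**Values.** The tests are homogeneous, so the tree $A$ is defined on the whole half-space $\{y\in\mathbb R^n:y_n>0\}$. There $\phi(y)=\langle A(y),y\rangle$ is continuous with finitely many linear pieces, and hence Lipschitz. Let $H\geq 2$ bound the $\ell_1$ norms of all tests.

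For a prefix $p_1,\dots,p_k$ of an $H$-expansion, put
$$P_k(t)=p_1+tp_2+\dots+t^{k-1}p_k+t^ke_n .$$
The expansion property for $\omega=e_n$ shows that $P_k(t)$ lies in the half-space for small $t>0$. For such $t$, the label $A(P_k(t))$ is a constant $A_k$. A circuit finds it by descending the tree and evaluating each test lexicographically on $p_1,\dots,p_k,e_n$. Put $A_0=0$ and
$$\mathcal C(p_1,\dots,p_k)=A_k-A_{k-1}.$$

For $k\ge2$ we have $P_k(t)-P_{k-1}(t)=O(t^{k-1})$. The Lipschitz property gives
$$\sum_{j<k}t^{j-1}\langle A_k-A_{k-1},p_j\rangle=\phi(P_k(t))-\phi(P_{k-1}(t))+O(t^{k-1})=O(t^{k-1}).$$
All coefficients on the left must vanish, so $A_k-A_{k-1}\in\Lambda_{k-1}$. For $k=1$ this membership is automatic.

Apply Lemma 13. In a good run, $\sum_kv_k(x)=\langle A_\kappa,\hat x\rangle$. For small $t>0$, every test has the same sign at $P_\kappa(t)$ as at $\hat x+te_n$. Therefore
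$$\langle A_\kappa,\hat x\rangle=\lim_{t\downarrow0}\phi(\hat x+te_n)=\phi(\hat x).$$
Let $\bar u$ be the median of $\sum_kv_k$ over the runs. Then $\bar u(x)=\langle A(x),\hat x\rangle$ for every $x$.

**Local forms.** The error $E=A-\partial\bar u$ is an integral succinct tree of polynomial size. By (1), $\langle E(x),\hat x\rangle=0$ for every $x$. Let $H'\geq 2$ bound the $\ell_1$ norms of its tests and its labels.

Define $\mathcal C'(p_1,\dots,p_k)$ as follows. Descend the tree of $E$, evaluating tests lexicographically on $p_1,\dots,p_k$ and treating an all-zero sequence as nonnegative. Output the label reached if it lies in $\Lambda_{k-1}$, and output $0$ otherwise.

For a full $H'$-expansion of $x$, the label reached is $E(x)$. It lies in $\Lambda_\kappa$, because $\|E(x)\|_1\le H'$ and $\langle E(x),\hat x\rangle=0$. So when we apply Lemma 13 to $H'$ and $\mathcal C'$, every good run satisfies
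$$\partial v_\kappa(x)=E(x),\qquad v_\kappa(x)=0 .$$

Number these runs $1,\dots,J$. For each run $j$ and stage $k$, use (G3) to build a null signal whose local form is $\mathbb I[v_k^{(j)}=0]\,\partial v_k^{(j)}$ times the indicator of
$$\gamma^{(1)}>0,\ \dots,\ \gamma^{(j-1)}>0,\qquad\gamma^{(j)}\le0,\qquad\theta^{(j)}_{k-1}>0,\qquad\theta^{(j)}_k\le0 .$$
At each $x$, exactly one pair $(j,k)$ meets these conditions: the first good run, with $k=\kappa$. The sum of the null signals therefore has local form $E(x)$ everywhere. Adding this sum to $\bar u$ gives a signal $u$ with $\partial u=A$. ∎
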